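# Complete Proximal Identification via Proximal Districts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal ID algorithms search over latent projections, intervention orders and bridge operations, and when the search fails the effect may still be identified. We remove both drawbacks for a confounder with two proxies, in graphs with arbitrarily many further hidden variables. We show that extended bridge functions refine the district factorization. Under two graphical conditions on the proxies and their ancestors, this yields a sound and complete polynomial-time algorithm for marginal and joint interventional distributions. When it fails, it returns a *proximal hedge*. From this we construct two strictly positive models with complete proxies that agree on the observed law and disagree on the effect.

**Keywords.** causal inference; graphical models; bridge functions; completeness; hedges

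## 1 Introduction

Observational data determine the effect of an intervention only together with assumptions, so an analyst needs to know whether the available assumptions suffice. Our running example is a cohort study of an exercise programme $A$ that acts on stroke $Y$ through blood pressure $M$. Unrecorded frailty $U$ influences all three variables, and unrecorded family history influences $A$ and $Y$. For a causal graph alone, the ID algorithm settles the question. It returns either a formula or a *hedge*, which proves that no formula exists [Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006]. In the example it finds a hedge.

Suppose the study also records two proxies of frailty, walking speed $Z$ and kidney function $W$. Proximal causal inference exploits such variables through outcome bridge functions [Miao et al., 2018] or treatment bridge functions [Cui et al., 2024]. Shpitser et al. [2023] combined the former with the ID algorithm, and Lee and Bareinboim [2021] gave a related algorithm based on matrix equations. Schott [2026] introduced extended bridge functions, which keep both proxies in the identified law, and built them into a generalized proximal ID algorithm (Theorem 5.3 there). That theorem gives a sufficient condition and requires a combinatorial search. Completeness and a rigorous reduction of the search were left open.

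We resolve both questions for one proxied confounder, subject to two conditions on the proxies and their ancestors. The rest of the graph is unrestricted and may contain any number of unproxied confounders. Identification is required in every model satisfying the assumptions, with no exceptional set. Section 4 isolates the one bridge step we need. Section 5 derives a proximal district factorization and our main result, Theorem 5.4, and extends the criterion to any number of proxies. The longer proofs are in the Appendix.

## 2 Notation and conventions

The observed variables and $U$ take values in compact metric spaces with finite reference measures of full support. This includes finite sets. Sums denote integrals with respect to these measures. For finite state spaces, capital arguments denote matrices, as in $p(Z,W,a)$.

For $E\subseteq T$, the set $\mathrm{an}_T(E)$ consists of $E$ and all vertices with a directed path to $E$ inside $T$. A set of vertices **meets** a vertex $x$ if it contains $x$ or a child of $x$. Some kernels **determine** another if any two models under consideration that agree on the former also agree on the latter.

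## 3 Causal models and the identification problem

We consider structural equation models with independent errors [Pearl, 2009] on a DAG $\mathcal G$. The observed vertices are $V$. The hidden vertices have no parents, and consist of a distinguished confounder $U$ and a set $N$ of unrestricted further variables. Any vertex may be vector-valued.

Two observed vertices are **siblings**, written $v\leftrightarrow v'$, if they share a parent in $N$. The **blocks** of $S\subseteq V$ are the connected components of the sibling relation on $S$. The usual **districts** of $S$ are then the blocks that do not meet $U$, together with the union of those that do.

Write $p(\cdot\,\|\,a)$ for the law under $\mathrm{do}(A=a)$, and put
$$K[S]=p(S\mid U\,\|\,V\setminus S),\qquad Q[S]=p(S\,\|\,V\setminus S)=\sum_u p(u)K[S].$$
Fix disjoint sets $A,Y\subseteq V$ and let $Y^*=\mathrm{an}_{V\setminus A}(Y)$.

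**Lemma 3.1** (Tian and Pearl [2002]). For positive kernels, the following hold.

1. $K[S]$ depends only on variables that $S$ meets. It is the product of $K[B]$ over the blocks $B$ of $S$.
2. If $v\in S$ has no child in $S$, then $\sum_vQ[S]=Q[S\setminus\{v\}]$.
3. $Q[S]$ is the product of the kernels of its districts, and it determines each of them.
4. $p(Y\,\|\,a)=\sum_{Y^*\setminus Y}Q[Y^*]$.

> **Problem 1.** Given $\mathcal G$, $A$, $Y$ and two informative proxies of $U$, decide whether $p(V)$ determines $p(Y\,\|\,a)$ for all $a$, whatever the state spaces. If it does, we call the effect *identified*.

This is Problem 2 of Schott [2026], with the non-graphical assumptions specified next.

## 4 Extended bridge functions

### 4.1 Setup and assumptions

The proxies are two children $Z,W\in V\setminus A$ of $U$, neither of which is a parent of the other. We do not assign them the roles of treatment proxy and outcome proxy. Either may affect treatments, mediators or outcomes.

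**Assumption A.1** (Positivity). The density $p(u)$ and all kernels $K[S]$ are continuous and strictly positive.

Fix dense spaces $\mathcal F_Z,\mathcal F_W$ of continuous test functions of $z$ and of $w$, both containing the constants.

**Assumption A.2** (Extended bridge functions). Let $S,S'\subseteq V$ contain $Z$ and not meet $W$. For every value of the other observed variables and every $f\in\mathcal F_Z$, there is an integrable $q$ with
$$\sum_zq(z)K[S]=\sum_zf(z)K[S']\quad\text{for all }u.$$
The same holds with $Z$ and $W$ exchanged.

In the standard proximal graph, the choice $(S,S')=(\{Z,A\},\{Z\})$ gives Schott's extended treatment bridge equation, and $(\{W\},\{W,Y\})$ gives the extended outcome bridge equation. Here both are stated conditionally on $U$ and integrated against a test function.

**Assumption A.3** (Completeness). The state spaces of $V$ and $U$ are finite. For every $S\ni Z$ and every value of the other observed variables, the matrix $K[S](Z,U)$ has full column rank. The same holds for $W$.

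Assumption A.3 implies A.2. If each proxy has at least as many levels as $U$, then A.3 fails only on a proper algebraic subset of the mechanisms. Our identification results need only A.1 and A.2, while our counterexamples satisfy A.3.

### 4.2 Three kernels determine a fourth

**Proposition 4.1.** Assume A.1 and A.2. Let $S_0,S_1,R_0,R_1\subseteq V$ satisfy the following conditions.

- $S_0\cup S_1$ does not meet $W$, and $R_0\cup R_1$ does not meet $Z$.
- These two unions are disjoint, and no vertex of one is a sibling of a vertex of the other.
- $W\in R_0\cap R_1$ and $Z\in S_0$, and either $Z\in S_1$ or $S_1=\emptyset$.

Put $Q_{ij}=Q[S_i\cup R_j]$. Then $Q_{00},Q_{01},Q_{10}$ determine $Q_{11}$.

*Proof.* Fix all observed values except $z,w$. By Lemma 3.1,
$$Q_{ij}(z,w)=\sum_up(u)\,K[S_i](z,u)\,K[R_j](w,u).$$
Write $Q_{ij}(f,g)=\sum_{z,w}f(z)g(w)Q_{ij}(z,w)$, and take $f\in\mathcal F_Z$ and $g\in\mathcal F_W$. By A.2, the observable equation
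$$\sum_wh(w)Q_{00}(z,w)=\sum_wg(w)Q_{01}(z,w)\quad\text{for all }z$$
has an integrable solution. Let $h$ be any such solution.

By A.2 there is also a $q$ with $\sum_zqK[S_0]=\sum_zfK[S_1]$. If $S_1=\emptyset$, the right-hand side is constant, and we apply A.2 with $S'=\{Z\}$ and a constant test function. Hence
$$Q_{11}(f,g)=Q_{01}(q,g)=Q_{00}(q,h)=Q_{10}(f,h).$$
The last expression is determined by the three given kernels, and the test functions are dense. ∎

For invertible matrices this reads $Q_{11}=Q_{10}Q_{00}^{-1}Q_{01}$. This is the pattern behind the formulas of Miao et al. [2018], Lee and Bareinboim [2021] and Schott [2026]. The use of a second bridge function in place of completeness follows Kallus et al. [2021]. Our contribution is to show how far this step can be iterated.

## 5 Proximal identification theory

### 5.1 A matrix front-door formula

In the running example, $U$ is a parent of all five observed variables, $A\to M\to Y$ and $A\leftrightarrow Y$. Suppose also that $Z\to A$, $Z\to Y$ and $W\to M$. Assume A.1 and A.3, and let $Z,W,U$ have equally many levels. Write $P_{a,m,y}=p(Z,W,a,m,y)$, and similarly for its margins. Then
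$$p(Z,W,m,y\,\|\,a)=\Big(\sum_{a'}P_{a',m,y}\,P_{a',m}^{-1}\,P_{a'}\Big)\,P_a^{-1}P_{a,m}.\tag{1}$$
Indeed, Proposition 4.1 shows that the summand is $Q[\{Z,A,Y,W\}]$, so the sum is $Q[\{Z,Y,W\}]$. Multiplication by $P_a^{-1}P_{a,m}$ then replaces the right factor $K[\{W\}]^\top$ by $K[\{W,M\}]^\top$.

For $1\times1$ matrices, (1) gives Pearl's front-door formula. Up to the names of the proxies, its $Y$-margin is covered by Theorem 3.8 of Guo et al. [2026]. For our purposes, the important feature is that the single district $V$ behaves like two districts, $\{Z,A,Y\}$ and $\{W,M\}$.

### 5.2 Proximal district factorization

**Definition 5.1** (Proximal districts). A block is **mixed** if it meets all of $U$, $Z$ and $W$. The **proximal districts** of $T\subseteq V$, called **cells** for short, are defined as follows.

- If $T$ has a mixed block, its cells are its districts.
- Otherwise, the blocks meeting both $U$ and $Z$ are merged into one cell, the *$Z$-side*. The blocks meeting both $U$ and $W$ are merged into the *$W$-side*. Every other block is a cell on its own.

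A cell is the only cell of itself. Moreover,
$$\text{if }T'\subseteq T,\text{ then every cell of }T'\text{ lies in a cell of }T.\tag{2}$$
This holds because each block of $T'$ lies in a block of $T$, which meets every vertex that the smaller block meets.

Let $\Delta$ be the district of $V$ containing the proxies. We call $C=\mathrm{an}_\Delta(\{Z,W\})$ the **core**.

**Theorem 5.2** (Proximal district factorization). Assume A.1 and A.2, and let $C\subseteq T\subseteq V$. Then $Q[T]$ determines $Q[C\cup E]$ for every cell $E$ of $T$. Conversely, these kernels together determine $Q[T]$.

The proof is in Appendix I. Each direction takes $O(|V|^2)$ applications of Proposition 4.1 per output kernel.

### 5.3 Kernel operations

For $C\subseteq T\subseteq V$ we have three operations. Their validity needs no further condition on the graph.

| Operation | Input | Output | Condition |
|---|---|---|---|
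| `Drop`$(v)$ | $Q[T]$ | $Q[T\setminus\{v\}]$ | $v\in T\setminus C$ has no child in $T\setminus C$ |
| `Split`$(E)$ | $Q[T]$ | $Q[C\cup E]$ | $E$ is a cell of $T$ |
| `Merge` | $Q[C\cup E]$ for all cells $E$ of $T$ | $Q[T]$ | none |

`Drop` is justified by Lemma I.1. No operation discards a proxy, and by (2) cells only become finer as $T$ shrinks. This is why no search is needed.

### 5.4 A complete proximal ID algorithm

We impose two graphical conditions on the core.

**Assumption A.4.** If $x\in C$ and $x\leftrightarrow v$, then $x\to v$.

This holds if $U$ is the only hidden parent of the core. It also permits additional confounding along edges such as $Z\to A$ and $W\to Y$.

**Assumption A.5.** The set $C_1$ consisting of $A\cap C$ and its descendants within $C$ is disjoint from $Y^*$ and does not meet $W$.

For pre-treatment proxies, $C_1$ is empty, and $Y$ may then contain both proxies. The assumption also permits a post-treatment proxy $Z\notin Y^*$. It does not restrict directed paths to the proxies that leave $\Delta$.

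**Definition 5.3** (Proximal hedge). A **proximal hedge** is a pair $E\subsetneq F\subseteq V$ such that $E$ is a cell of $Y^*$, the set $F$ has only one cell, and $F=\mathrm{an}_F(E)$.

> **Algorithm 1.**
>
> 1. For each cell $E$ of $Y^*$, start from $T=V$ and $Q[C\cup T]=p(V)$.
>    - Replace $T$ by its cell containing $E$, and update $Q[C\cup T]$ by `Split`.
>    - Replace $T$ by $\mathrm{an}_T(E)$, and update $Q[C\cup T]$ by `Drop`.
>    - Repeat these two steps until $T$ stops changing. If then $T\ne E$, return FAIL and $(E,T)$.
> 2. Obtain $Q[C\cup Y^*]$ by `Merge`.
> 3. If $C_1\neq\emptyset$, remove $C_1$ by Proposition 4.1. Return the margin on $Y$.

**Theorem 5.4** (Complete proximal ID algorithm). Under A.4 and A.5, the following are equivalent.

1. The effect is identified among the models satisfying A.1 and A.2.
2. The effect is identified among the models satisfying A.1 and A.3.
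3. There is no proximal hedge.
4. Algorithm 1 does not fail.

In this case Algorithm 1 returns $p(Y\,\|\,a)$. The implication 2 ⇒ 3 holds without A.4 and A.5.

*Proof.* Since A.3 implies A.2, we have 1 ⇒ 2. By (2), $E$ lies in one cell of every $T\supseteq E$, so the algorithm is well defined. A pair returned on failure is a proximal hedge, which gives 3 ⇒ 4. Appendix II proves 4 ⇒ 1 and the correctness of the output. Appendix III proves 2 ⇒ 3. ∎

There are at most $|V|$ cells and at most $|V|$ rounds per cell. The graphical part of a round takes time linear in the size $|\mathcal G|$ of the graph. Identifiability is therefore decided in time $O(|V|^2|\mathcal G|)$, and the identifying functional uses $O(|V|^4)$ bridge steps.

For other numbers of proxies, only the notion of a cell changes.

**Theorem 5.5** (Other numbers of proxies). Let $Z_1,\dots,Z_r$ be children of $U$, and put $C=\mathrm{an}_\Delta(\{Z_1,\dots,Z_r\})$. Suppose that A.4 holds, that $C\cap A=\emptyset$, and that no vertex of $C$ meets two proxies. Define the cells of $T$ as follows.

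- For $r=1$, they are the districts of $T$.
- For $r\ge3$, they are the districts of $T$ if some block meets $U$ and all $r$ proxies, and the blocks of $T$ otherwise.

Among the models satisfying A.1, and A.3 for every proxy, the effect is identified if and only if there is no proximal hedge.

The proof is in Appendix IV.

### 5.5 Applying the algorithm

Consider any sound procedure whose hypotheses follow from the graph, A.1 and A.3. By Theorem 5.4, under A.4 and A.5 it can succeed only where Algorithm 1 does. This applies to every such run of the algorithms of Shpitser et al. [2023] and Schott [2026], whatever the projection set, order and operations. Schott's front-door graph with $A\to Z$ and $W\to M\to Z$ is within our scope: the mediator lies outside $\Delta$, and $C_1=\{A,Z\}$.

The improvement is strict. Take the query $p(M,Y\,\|\,a)$ in Section 5.1. For every projection set, Schott's algorithm has a single step available, namely to intervene on $A$ in $p(V)$. The vertex $A$ is not fixable. Each bridge operation needs a treatment proxy that is d-separated from $\{M,Y\}$, but both candidates are parents of that set. The search therefore fails, although (1) identifies the query.

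The same argument applies if we replace $A\leftrightarrow Y$ by $A\to Y$ and let $Z\to M$ and $W\to Y$ be the only edges out of the proxies. The cells are then $\{A\}$, $\{Z,M\}$ and $\{W,Y\}$, and
$$p(Z,W,m,y\,\|\,a)=P_{a,m}P_a^{-1}\,p(Z,W)\,P_{a,m}^{-1}P_{a,m,y}.$$

The theorem also gives negative answers. In the running example there are 64 ways to draw edges from $\{Z,W\}$ to $\{A,M,Y\}$. The effect is identified exactly when neither $\{A,Y\}$ nor $\{M\}$ meets both proxies and no proxy is met by both sets. This leaves 15 graphs. In particular, the familiar pattern $Z\to A$, $W\to Y$ does not identify the effect, because the block $\{A,Y\}$ is mixed.

## 6 Summary

Two proxies split a district into cells, and the kernels of the cells can be separated and recombined. Running the ID recursion on cells gives a polynomial-time algorithm without search. Under A.4 and A.5, proximal hedges are the only obstruction to identification.

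Some questions remain open. Without A.4 and A.5, the kernel operations remain valid and proximal hedges still preclude identification, but we have no characterization. Earlier sufficient conditions cover some of these graphs, as well as some graphs with several separately proxied confounders in one district. Our counterexamples use specially chosen state spaces and mechanisms, so they do not address identification at prescribed cardinalities or outside an exceptional set. We have not considered estimation.

## Appendix

### I Proof of Theorem 5.2

**Lemma I.1.** The operation `Drop` is valid.

*Proof.* Both $T\cap\Delta$ and $T\setminus\Delta$ are unions of districts of $T$. Hence $Q[T]=Q[T\cap\Delta]\,Q[T\setminus\Delta]$, and both factors are determined. The vertex $v$ has no child in its own part. Such a child would have to lie in $C\subseteq\Delta$, and then $v\in\Delta$ would lie in $C$ too. Sum the factor of that part over $v$. ∎

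**Lemma I.2.** Let $C\subseteq R\subseteq T$, and let $B,B'\subseteq T\setminus R$ lie in different cells of $T$. Then any three of
$$Q[R],\quad Q[R\cup B],\quad Q[R\cup B'],\quad Q[R\cup B\cup B']$$
determine the fourth.

*Proof.* Suppose that one of the two cells, say $E$, does not meet $U$. Then $Q[S]=K[S\cap E]\,Q[S\setminus E]$ for all $S\subseteq T$. Hence
$$Q[R]\,Q[R\cup B\cup B']=Q[R\cup B]\,Q[R\cup B'],$$
and the claim follows from positivity.

Otherwise two different cells meet $U$, so $T$ has no mixed block. Let $T^0$ be the union of the cells that do not meet $U$. The set $R\cap T^0$ is a union of districts of each of the four sets. Its kernel is therefore determined, and we divide it out.

Divide the remaining cells into two groups so that the $Z$-side is separated from the $W$-side, and the cell of $B$ from the cell of $B'$. This is possible because two constraints cannot form an odd cycle. The group containing $Z$ does not meet $W$, and the other group does not meet $Z$. The four sets now have the form $S_i\cup R_j$ with $Z\in S_0\cap S_1$ and $W\in R_0\cap R_1$. Label them so that the unknown kernel is $Q_{11}$, and apply Proposition 4.1. ∎

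*Splitting.* Call an ordering $v_1,v_2,\dots$ of $T\setminus C$ *good* if $Q[T]$ determines $Q[C\cup\{v_1,\dots,v_k\}]$ for all $k\ge0$. A topological ordering is good by Lemma I.1. Exchanging two adjacent vertices from different cells changes only one of these sets, so it preserves goodness by Lemma I.2. Such exchanges move $E\setminus C$ to the front. Thus $Q[C\cup E]$ is determined.

*Merging.* Let the cells be $E_1,\dots,E_m$. Put $T_{i,j}=C\cup E_i\cup\dots\cup E_j$ and $T_{i+1,i}=C$. The kernels $Q[T_{i,i}]$ are given, and Lemma I.1 yields $Q[C]$. For $i<j$, apply Lemma I.2 with $R=T_{i+1,j-1}$, $B=E_i\setminus C$ and $B'=E_j\setminus C$. Induction on $j-i$ determines $Q[T_{1,m}]=Q[T]$. ∎

### II Soundness of Algorithm 1

By A.4 and acyclicity, no two core vertices are siblings. No core vertex meets both proxies, since neither proxy is a parent of the other and an ancestor of a proxy cannot be its child.

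Call $T$ *closed* if it contains every core vertex that has a sibling in $T$. For closed $T$, the blocks of $C\cup T$ are those of $T$ together with singletons from $C\setminus T$. None of these singletons is mixed. Hence
$$\text{the cells of a closed }T\text{ are the nonempty intersections of }T\text{ with the cells of }C\cup T.\tag{3}$$

*Step 1.* We show that $T$ stays closed and that $Q[C\cup T]$ stays determined by $p(V)$. Both claims hold for $T=V$.

A cell of a closed set is a union of its blocks, so it is closed. By (3), `Split` gives the required kernel.

The set $T'=\mathrm{an}_T(E)$ is closed by A.4. No vertex of $T\setminus T'$ has a child in $T'$. We can therefore apply `Drop` to the vertices of $T\setminus(T'\cup C)$ in reverse topological order, which gives $Q[C\cup T']$.

*Step 2.* If the algorithm does not fail, every cell $E$ of $Y^*$ is closed and $Q[C\cup E]$ is determined. Hence $Y^*$ is closed. Lemma I.1 also determines $Q[C]$. By (3), all inputs to `Merge` for $C\cup Y^*$ are available.

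*Step 3.* Put $C_0=C\setminus C_1$, and suppose first that $C_1\neq\emptyset$. Then $C_1$ contains a proxy, and by A.5 this is $Z$, while $W\in C_0$.

The set $C_0\cup Y^*$ does not meet $Z$. It does not contain $Z$, a child of $Z$ in $C$ lies in $C_1$, and a child in $Y^*$ would force $Z\in Y^*$. Since $Y^*$ is closed and disjoint from $C_1$, no vertex of $C_1$ has a sibling in $C_0\cup Y^*$. Finally, $Q[C_0]$ is a margin of $Q[C]$. Proposition 4.1 with
$$S_0=C_1,\quad S_1=\emptyset,\quad R_0=C_0,\quad R_1=C_0\cup Y^*$$
determines $Q[C_0\cup Y^*]$. If $C_1=\emptyset$, we already have this kernel.

The vertices of $C_0\setminus Y^*$ are not treatments, so they have no children in $Y^*$. Summing them out gives $Q[Y^*]$, and Lemma 3.1 gives $p(Y\,\|\,a)$. ∎

### III Proximal hedges preclude identification

Let $(E,F)$ be a proximal hedge. By (2), $F\not\subseteq Y^*$. We build on the parity construction of Shpitser and Pearl [2006]. The models must be strictly positive, a requirement stressed by Kivva et al. [2022], and both proxies must be complete in every kernel.

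#### III.1 A family of models

Let $\mathcal B=\{B_1,\dots,B_m\}$ be the blocks of $F$, and $\mathcal E$ the blocks of $E$. We call these **terms**, and treat the two families as disjoint even if a set occurs in both. A **packing** is a family of pairwise disjoint terms.

For each $v\in F\setminus E$, choose a child $\nu(v)\in F$. Give each $v\in F$ a sign $x_v=\pm1$, and define
$$\chi_t=\prod_{v\in t}x_v\quad(t\in\mathcal E),\qquad \chi_t=\prod_{v\in t}x_v\prod_{v:\,\nu(v)\in t}x_v\quad(t\in\mathcal B).$$
For a family $I$ of terms, write $\chi_I=\prod_{t\in I}\chi_t$. Then
$$\chi_{\mathcal B}=\chi_{\mathcal E},\qquad \chi_J\not\equiv1\quad\text{for }\emptyset\ne J\subseteq\mathcal B.\tag{4}$$
For the first claim, each sign outside $E$ occurs twice in $\chi_{\mathcal B}$. For the second, the sign of the topologically last vertex covered by $J$ occurs once in $\chi_J$.

A **system** consists of finite sets $\mathcal U,\mathcal Z,\mathcal W$, positive weights $\zeta(z,u)$ and $\omega(w,u)$, and a real **amplitude** $\sigma_t(u,z,w)$ for each term. The amplitude may depend only on those of $U,Z,W$ that $t$ meets. Put $\sigma_I=\prod_{t\in I}\sigma_t$ and $n=|\mathcal U||\mathcal Z||\mathcal W|$.

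**Lemma III.1.** If all $|\sigma_t|\le(4n)^{-|F|}$, there is a finite model on $\mathcal G$ satisfying A.1 with $p(u,z,w)\propto\zeta\omega$ and
$$K[S]=p(z\mid u)^{1\{Z\in S\}}\,p(w\mid u)^{1\{W\in S\}}\;2^{-|S\cap F|}\sum_{\text{packings }I\text{ inside }S}\sigma_I\chi_I.\tag{5}$$
A proxy in $F$ carries its sign as a second coordinate. Observed vertices outside $F\cup\{Z,W\}$ are constant.

*Proof.* The stated law makes $z$ and $w$ independent given $u$, so they can be drawn at $Z$ and $W$. Expanding in indicator functions, write
$$(4n)^{|t|}\sigma_t\chi_t=\sum_{l=1}^n\prod_{v\in t}x_v\,\alpha_{t,l,v},\qquad|\alpha_{t,l,v}|\le1.$$
Here $\alpha_{t,l,v}$ depends only on parents of $v$ and, if $v$ is a proxy, on its first coordinate.

Choose a spanning tree of sibling edges in each term. For each $(t,l)$ and each tree edge, store an independent uniform sign in a hidden parent from $N$ that the two endpoints share. Let $\beta_{t,l,v}$ be the product of these signs over the tree edges at $v$. Draw $x_v$ with probability
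$$\frac12\Big(1+\frac{x_v}{4n}\sum_{t\ni v}\sum_{l}\alpha_{t,l,v}\beta_{t,l,v}\Big).$$
This lies in $[1/4,3/4]$, because $v$ belongs to at most two terms.

Expand the product of these probabilities over $S\cap F$, and average over the hidden signs. In each monomial, every vertex selects at most one pair $(t,l)$. The average vanishes unless each pair is selected by all vertices of $t$ or by none. The surviving monomials give (5). ∎

Define the **moments** $\mu_I(z,w)=\sum_u\zeta\omega\sigma_I$. With sums running over packings, put
$$\Phi=\sum_I\mu_I\chi_I,\qquad \psi=\sum_{\substack{I\text{ inside }Y^*\\ \chi_I=\chi_{\mathcal E}}}\ \sum_{z,w}\mu_I(z,w).$$
The observed law is proportional to $\Phi$, and $\Phi$ determines the normalizing constant $\sum_{z,w}\mu_\emptyset$.

A proxy outside $Y^*$ has no child in $Y^*$, because it is not a treatment. Sum $Q[Y^*]$ over the first coordinates of the proxies in $Y^*$, and extract the coefficient of $\chi_{\mathcal E}$. By (5), the result is $2^{-|Y^*\cap F|}\psi/\sum_{z,w}\mu_\emptyset$.

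To show that $Q[Y^*]$ is not determined, it therefore suffices to find two systems that have small amplitudes, satisfy A.3, and have **equal $\Phi$ but different $\psi$**.

#### III.2 Two perturbations

**Lemma III.2.** Let $\mathcal T$ be a family of terms that all meet $U$. In each of the following cases there is a system for $\mathcal T$ with fixed weights of full column rank, arbitrarily small amplitudes, and the stated property.

(a) Suppose every term meets $Z$. For all sufficiently small numbers $d_I$, a small change of the weights leaves $\mu_\emptyset$ fixed and adds $d_I1\{z=0\}\mu_\emptyset$ to $\mu_I$, for each nonempty $I\subseteq\mathcal T$. Here $0$ is a distinguished element of $\mathcal Z$.

(b) Suppose $t_*\in\mathcal T$ is mixed. The moments $\mu_I$ with $t_*\in I$ vanish. A small change of $\sigma_{t_*}$ turns them into any prescribed, sufficiently small functions $d_I(z,w)$.

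*Proof.* (a) Take $\mathcal U=\{\pm1\}^{\mathcal T}$ and write $u_I=\prod_{t\in I}u_t$. Choose positive weights of full column rank with $\zeta(0,\cdot)=1$. Put $\sigma_t=\epsilon u_t1\{z=0\}$.

Define a linear map $\gamma$ on $\mathbb R^{\mathcal U}$ by $\gamma1=1$ and $\gamma u_I=u_I-\epsilon^{-|I|}d_I$ for $I\neq\emptyset$. Replace each $\zeta(z,\cdot)$ by $\gamma\zeta(z,\cdot)$, and each $\omega(w,\cdot)$ by $\gamma^{-\top}\omega(w,\cdot)$. For small $d_I$ the weights stay positive. Both $\mu_\emptyset$ and $\zeta(0,\cdot)$ are unchanged. For nonempty $I$, the new moment vanishes at $z\ne0$, and at $z=0$ it equals
$$\epsilon^{|I|}\langle\gamma^{-1}u_I,\omega(w,\cdot)\rangle=\mu_I(0,w)+d_I\,\mu_\emptyset(0,w).$$

(b) Take $\mathcal U=\{\pm1\}^{\mathcal T\setminus\{t_*\}}$ and any positive weights of full column rank. Put $\sigma_{t_*}=0$, and $\sigma_t=\epsilon u_t$ for the other terms. Replace $\sigma_{t_*}$ by
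$$\frac1{|\mathcal U|\,\zeta\,\omega}\sum_{I\ni t_*}d_I\,\epsilon^{1-|I|}\,u_{I\setminus\{t_*\}}.$$
Orthogonality of the monomials $u_J$ gives the prescribed moments. ∎

By (5), a system with weights of full column rank satisfies A.3 once its amplitudes are small enough. The property persists under small perturbations. This verifies A.3 in Cases 1–3 below, where we choose $\epsilon$ first and the perturbation afterwards.

#### III.3 The four cases

**Case 1: $F$ has a mixed block $t_*$.** Then every block of $F$ meets $U$.

First we find a system for $\mathcal E$, with moments $\mu^E$, and a perturbation that changes only $\mu^E_{\mathcal E}$. The change is to be an arbitrarily small function $d$ with nonzero sum. If $E$ is one block, use one-point spaces and change a constant amplitude. If $E$ has several blocks and one is mixed, use Lemma III.2(b). Otherwise all its blocks meet $U$ and one common proxy, and we use Lemma III.2(a) for that proxy.

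Next take the system of Lemma III.2(b) for $\mathcal B$, with moments $\mu^F$. Form the product of the two unperturbed systems, using product spaces and product weights. Its moments are $\mu^E_I\mu^F_J$ for $I\subseteq\mathcal E$ and $J\subseteq\mathcal B$. Let $\mathcal B_0$ consist of the blocks of $F$ that are disjoint from $E$ and different from $t_*$. We perturb the product in two ways.

*First system.* Perturb the $\mathcal E$-factor. Since $\mu^F_J=0$ whenever $t_*\in J$, the only packings affected are $\mathcal E\cup J$ with $J\subseteq\mathcal B_0$. So $\Phi$ increases by
$$d\,\chi_{\mathcal E}\sum_{J\subseteq\mathcal B_0}\mu^F_J\chi_J.\tag{6}$$

*Second system.* Perturb $\sigma_{t_*}$ using $d_{\mathcal B\setminus J}=\mu^F_J\,d/\mu^E_\emptyset$ for $J\subseteq\mathcal B_0$, and $d_I=0$ otherwise. The new amplitude depends on the proxy coordinates of both factors, which is allowed because $t_*$ is mixed. Each family $\mathcal B\setminus J$ covers $E$, so it cannot share a packing with a term of $\mathcal E$. By (4), $\chi_{\mathcal B\setminus J}=\chi_{\mathcal E}\chi_J$. Hence $\Phi$ again increases by (6).

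By (4), only $J=\emptyset$ can affect $\psi$. In the first system this is the packing $\mathcal E$, which lies inside $Y^*$, so $\psi$ changes. In the second it is $\mathcal B$, which does not lie inside $Y^*$, so $\psi$ is unchanged.

**Case 2: $F$ has no mixed block, and $E$ has several blocks.** Then all terms meet $U$ and one common proxy, say $Z$. Apply Lemma III.2(a) to $\mathcal B\cup\mathcal E$, with $d_{\mathcal E}=-d_{\mathcal B}\neq0$ and all other $d_I=0$. By (4), $\Phi$ is unchanged. Of the two affected packings only $\mathcal E$ lies inside $Y^*$, so $\psi$ changes.

In the remaining cases $E$ is one block, say $E\subseteq B_1$, and we give its term a constant amplitude $c$. By (4), $\psi=c\sum_{z,w}\mu_\emptyset$. We therefore need two systems with equal $\Phi$ and different $c$.

**Case 3: $E$ is one block and $m=1$.** Use one-point spaces, and take $(\sigma_{B_1},c)=(\epsilon,0)$ and $(0,\epsilon)$.

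**Case 4: $E$ is one block, $m\ge2$, and no block of $F$ is mixed.** All $B_i$ meet $U$ and one common proxy, say $Z$. The block $E$ need not meet either, so $c$ has to change by the same amount at every $(u,z)$.

Let $H=\{\pm1\}^{\{2,\dots,m\}}$, with coordinatewise multiplication, and put $\eta(b)=\prod_ib_i$. Write $\sigma_i=\sigma_{B_i}$, $\xi_i=\chi_{B_i}$ and $\xi=(\xi_2,\dots,\xi_m)\in H$. By (4), $\Phi$ is the inner product in $u$ of $\omega$ with
$$\zeta\cdot\big(1+\sigma_1\xi_1+c\,\xi_1\eta(\xi)\big)\prod_{i\ge2}(1+\sigma_i\xi_i).\tag{7}$$

For $0<\epsilon<1$, the functions $e_b(y)=\prod_i(1+\epsilon b_iy_i)$, $b\in H$, form a positive basis of $\mathbb R^H$. Take
$$u=(s,u^1,u^2)\in\{1,2\}\times H^2,\qquad z=(j,k,l,b)\in\{1,2\}\times H^3,$$
and write $\bar j=3-j$. For any $f(s)>0$ and any $g(s)$, the expression
$$\Big[\big(1+c\,\xi_1\eta(\xi)\big)f(s)+\xi_1g(s)\Big]\,e_{k\xi}(l)\,e_{k\xi}(u^j)\,e_b(u^{\bar j})\tag{8}$$
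has the form (7), with
$$\zeta=f(s)\,e_b(u^{\bar j})\prod_{i\ge2}(1+\epsilon^2l_iu^j_i),\qquad\sigma_1=\frac gf,\qquad\sigma_i=\frac{\epsilon k_i(l_i+u^j_i)}{1+\epsilon^2l_iu^j_i}\quad(i\ge2).$$

Let $f_1=(2,1)$ and $f_2=(1,2)$. Define linear maps $X_1,X_2$ on $\mathbb R^{\mathcal U}$ by
$$X_j(f_{\bar j}\otimes e_{b^1}\otimes e_{b^2})=\eta(b^j)\,f_j\otimes e_{b^1}\otimes e_{b^2},\qquad X_j(f_j\otimes e_{b^1}\otimes e_{b^2})=0.$$
For small $\tau>0$, let $\rho_z$ be the expression (8) with $f=f_j$ and $g=\tau\eta(k)f_{\bar j}$, where $c=0$ if $j=1$ and $c=\tau^2$ if $j=2$. The two maps act on $\rho_z$ as follows.

- The map $1+\lambda X_j$ replaces $c$ by $c+\lambda\tau$ and changes nothing else, because $\eta(k)\eta(k\xi)=\eta(\xi)$.
- The map $1+\lambda X_{\bar j}$ replaces $f$ by $f_j+\lambda\eta(b)f_{\bar j}$ and changes nothing else.

Put $\gamma=1+\tau X_1$ and $\gamma'=1-\tau X_2$. Every $\gamma\rho_z$ then has the form (8) with $c=\tau^2$, and every $\gamma'\rho_z$ has the form (8) with $c=0$.

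Choose a positive $\omega_0$ of full column rank. Pair the first family with $\omega=\gamma^{-\top}\omega_0$ and the second with $\omega'=\gamma'^{-\top}\omega_0$. Both systems have $\Phi=\langle\rho_z,\omega_0(w,\cdot)\rangle$, and their values of $c$ differ. For small $\epsilon$ and then small $\tau$, all weights are positive and Lemma III.1 applies.

It remains to check A.3, and by continuity we may take $\tau=0$. No amplitude depends on $w$, so the condition for $W$ follows from the rank of $\omega_0$. For $S\ni Z$ and fixed signs $x$, the rows of $K[S]$ are, up to positive row and column factors,
$$f_j(s)\,e_b(u^{\bar j})\prod_{i\ge2:\,B_i\subseteq S}(1+\epsilon k_i\xi_iu^j_i)\prod_{i\ge2:\,B_i\not\subseteq S}(1+\epsilon^2l_iu^j_i).$$
As $(k,l,b)$ varies, these span $f_j\otimes\mathbb R^H\otimes\mathbb R^H$. The two values of $j$ together give $\mathbb R^{\mathcal U}$.

#### III.4 From $Y^*$ to $Y$

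We now have two models with the same $p(V)$ and different laws of $Y^*$ under some $\mathrm{do}(A=a)$. Process the vertices $v\in Y^*\setminus Y$ in topological order. For each, choose a child in $Y^*$ and append to it a noisy copy of the whole current state of $v$. The copy is exact with probability $\lambda>0$ and uniform otherwise. The original mechanisms ignore the appended coordinates.

The same channels are used in both models, so the observed laws remain equal. Each channel is an invertible matrix. By induction, the interventional law of the unprocessed vertices of $Y^*$ determines the original law of $Y^*$. At the end these vertices are $Y$, so the two models disagree on $p(Y\,\|\,a)$.

Every $K[S]$ has been multiplied by a positive factor that tends to a constant as $\lambda\to0$. Thus A.1 and A.3 persist for small $\lambda$. This proves 2 ⇒ 3 without using A.4 or A.5. ∎

### IV Proof of Theorem 5.5

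*The case $r=1$.* Sufficiency is the ordinary ID algorithm. For necessity, let $W$ be the proxy and let $z$ take a single value, so that no term needs to meet $Z$. If $E$ has several blocks, use Case 2 restricted to $z=0$. Otherwise use Case 3, or Case 4 restricted to any one value of $z$.

*Necessity for $r\ge3$.* Call a block mixed if it meets $U$ and all proxies. Lemmas III.1 and III.2(b) hold with $\zeta\omega$ replaced by a product of $r$ weights. Every cell is now a single block or contains a mixed block. Hence Cases 1 and 3 cover all hedges, and Lemma III.2(a) is not needed.

*Sufficiency for $r\ge3$.* Appendix II applies with $C_1=\emptyset$ once Theorem 5.2 is shown for the new cells. If $T$ has a mixed block, the proof in Appendix I uses only the first case of Lemma I.2, and so remains valid.

Suppose that $T$ has no mixed block. We use the following consequence of Kruskal [1977]. If a tensor of order at least three is a sum of rank-one tensors whose factors are linearly independent in each mode, then every decomposition with this property has the same summands. For related causal applications, see Kuroki and Pearl [2014] and Allman et al. [2015].

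Fix all observed values except the proxies. No two core vertices are siblings, and none meets two proxies. By A.3, the sum $Q[C]=\sum_up(u)K[C]$ is therefore such a decomposition. Hence $Q[C]$ determines $p(u)K[C]$ up to a labelling of $u$, which we fix.

Let $C\subseteq R\subseteq T$ and $v\in T\setminus R$, and suppose that $p(u)K[R]$ is determined. If $B$ is the block of $T$ containing $v$, then
$$\frac{K[R\cup\{v\}]}{K[R]}=\frac{K[(R\cap B)\cup\{v\}]}{K[R\cap B]}.$$
This ratio is free of $u$ or free of some proxy $Z_i$. In the first case it equals $Q[R\cup\{v\}]/Q[R]$. In the second it is determined by $Q[R\cup\{v\}]$, because $K[R](Z_i,U)$ has full column rank.

By Lemma I.1 and induction, $Q[T]$ determines all these ratios along a topological order of $T\setminus C$. Likewise $Q[C\cup B]$ determines them along the induced order of $B\setminus C$. By the display, the two sets of ratios coincide. Multiplying the relevant ratios by $p(u)K[C]$ and summing over $u$ gives both directions of the factorization. ∎
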